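# An explicit exponential bound for the controllability of random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Rourke and Touri proved Godsil's conjecture by showing that the random graph $G(n,1/2)$, with the all-ones input vector, is uncontrollable with probability $O(n^{-\alpha})$ for every $\alpha>0$. We lower this bound to $2^{-n/4+o(n)}$, and we estimate the distance to uncontrollability down to the same scale. Twin vertices give the lower bound $2^{-n+o(n)}$, and we do not close this gap for a single input. We do close it when a few vertices receive inputs of their own. With three such vertices the failure probability is $2^{-n+o(n)}$, and with any larger fixed number it is $(2+o(1))n^22^{-n}$.

## 1. Introduction

Whether a linear system on a network can be steered from a given input depends on the eigenvectors of the network. This paper estimates how often steering is impossible when the network is a uniformly random graph.

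**Definition 1.1 (Controllable).** Let $A$ be a real symmetric $n\times n$ matrix and $B$ a real $n\times k$ matrix. The pair $(A,B)$ is *controllable* if $(B\ \ AB\ \cdots\ A^{n-1}B)$ has rank $n$.

By the Popov–Belevitch–Hautus test, $(A,B)$ is uncontrollable exactly when $B^{\mathrm T}v=0$ for some eigenvector $v$ of $A$. For a single input $b$, the *distance to uncontrollability* (see [5]) is
$$d(A,b):=\min_{\lambda\in\mathbb R,\ \|u\|=1}\big(\|(A-\lambda)u\|^2+(b\cdot u)^2\big)^{1/2}.$$
It vanishes precisely for uncontrollable pairs.

Let $G(n,1/2,q)$ be obtained from $G(n,1/2)$ by giving each vertex a loop independently with probability $q\in[0,1]$, and let $A_n$ be its adjacency matrix. Write $\mathbf 1$ for the all-ones vector. Godsil [6] conjectured that, for $q=0$, the pair $(A_n,\mathbf 1)$ is controllable with probability tending to one. O'Rourke and Touri [17] proved this for every $q$, with failure probability $O_\alpha(n^{-\alpha})$. Their theorem has a directed analogue [14], and it is used in Xiang's work on the generalized spectrum [23].

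The closest later work is by Campos, Jenssen, Michelen and Sahasrabudhe [3, 4]. For symmetric matrices with iid centered subgaussian entries on and above the diagonal, they prove that the spectrum is simple and the eigenvectors are arithmetically unstructured with probability $1-e^{-cn}$. Together with the sign-change argument of [17], this leads to an exponential controllability bound for sign matrices, with a small unspecified $c$. Sharp rates are known for singularity, by Tikhomirov [22] for independent signs and by the preprint [16] for symmetric signs. The latter treats the single eigenvalue zero by arithmetic methods, whereas controllability involves all eigenvalues. We know of no earlier explicit rate for controllability.

**Theorem 1.2.** For every $\varepsilon>0$ there is $C>0$ such that, for all $n$, $q\in[0,1]$ and $t\ge0$,
$$\mathbb P\big(d(A_n,\mathbf 1)\le t\big)\le Cn^6t+C2^{-(1/4-\varepsilon)n}.$$
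In particular, $(A_n,\mathbf 1)$ is controllable with probability at least $1-C2^{-(1/4-\varepsilon)n}$.

Vertices $i\ne j$ are *twins* if $e_i-e_j$ is an eigenvector of $A_n$. This means that they have the same neighbors outside $\{i,j\}$ and the same loop status. It happens with probability $(q^2+(1-q)^2)2^{2-n}$ and destroys controllability. So the exponent in Theorem 1.2 is within a factor of four of the truth. The next theorem separates twins from all other obstructions.

**Theorem 1.3.** Fix $k\ge1$ and $\varepsilon>0$, and let $B_k:=(\mathbf 1\ \ e_1\ \cdots\ e_{k-1})$. Then $(A_n,B_k)$ is uncontrollable with probability
$$\big(q^2+(1-q)^2\big)\binom{n-k+1}{2}2^{2-n}+O_{k,\varepsilon}\Big(2^{-(k/4-\varepsilon)n}+(3/8+\varepsilon)^n\Big).$$

For $k=4$ this gives the sharp rate $2^{-n+o(n)}$. For $k\ge5$ the first term dominates, so it gives the asymptotic value of the probability.

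### 1.1. Overview and outline

Both theorems follow from small ball estimates for eigenvectors. These are stated in Section 2 and applied in Section 3.

To prove the estimates, we compare the symmetric matrix with a block matrix built from an $m\times m$ matrix $Y$ with independent entries, where $m\approx n/2$. Block comparisons of this kind come from [3]; see also [12]. To keep the exponent large, we average over all balanced cuts by Hölder's inequality. Each edge crosses at most half of the cuts, so the characteristic function $|\cos|$ may be replaced by $\cos^2$. Related Fourier comparisons for independent entries appear in [2, 11].

Two facts about $Y$ are then needed. Section 6 shows that its incompressible approximate null vectors are unstructured. Section 7 bounds a negative moment of its determinant, with the singular values truncated at an exponentially small scale. Sections 4 and 5 contain preparations, and Section 8 carries out the comparison.

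The structure argument combines the first-threshold idea of [22], the near-integer points of [19], and Rudelson's strategy of extracting many structured null vectors [18].

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\preceq$ for the positive semidefinite order. A *frame* is a matrix with orthonormal columns. The concentration function of a real random variable is $\mathcal L(X,t):=\sup_a\mathbb P(|X-a|\le t)$. The letter $x$ denotes a vector of independent uniform signs, and $\mathcal L(x\cdot v,t)$ refers to the randomness of $x$ alone.

Constants $C,c>0$ may change from line to line. In all proofs we assume that $\varepsilon\le1/10$ and that $n,m$ are large in terms of the fixed parameters.

## 2. Main results for sign matrices

A *sign matrix* is a symmetric $n\times n$ matrix $M$ with independent uniform signs above the diagonal and a deterministic diagonal with entries in $[-1,1]$. By the standard subgaussian norm estimate, there is an absolute constant $K_0\ge1$ such that
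$$\mathcal B:=\{\|M\|\le K_0\sqrt n\}$$
fails with probability at most $e^{-n}$.

Given a subspace $Z\subseteq\mathbb R^n$, a unit vector $v$ is a *$Z$-eigenvector* if $(M-\lambda)v\in Z$ for some $|\lambda|\le2K_0\sqrt n$. A *pair vector* is a nonzero multiple of $e_i\pm e_j$, where $i\neq j$.

**Theorem 2.1.** For every $\varepsilon>0$ there is $C$ such that the following holds for large $n$. Let $Z$ be a fixed subspace of dimension at most two. With probability at least $1-(1/2+\varepsilon)^n$, the event $\mathcal B$ holds and every $Z$-eigenvector $v$ satisfies
$$\mathcal L(x\cdot v,t)\le C\big(t+2^{-(1/4-\varepsilon)n}\big)\qquad\text{for all }t\ge0.\tag{2.1}$$

**Theorem 2.2.** For every $\varepsilon>0$ there is $C$ such that, for large $n$, with probability at least $1-(3/8+\varepsilon)^n$, every eigenvector $v$ of $M$ is a pair vector or satisfies $\mathcal L(x\cdot v,0)\le C2^{-(1/4-\varepsilon)n}$.

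Both statements cover every vector of a multiple eigenspace.

## 3. Proof of Theorems 1.2 and 1.3

Condition on the loops, so that $M:=2A_n-\mathbf 1\mathbf 1^{\mathrm T}$ is a sign matrix. As in [17], we use that conjugation by a diagonal matrix of signs preserves the law of $M$. Put $\varrho:=2^{-(1/4-\varepsilon)n}$. Factors $2^{o(n)}$ are absorbed at the end by adjusting $\varepsilon$.

### 3.1. Proof of Theorem 1.2

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M$, and let $g$ be their smallest gap. They lie in $[-n,n]$, so $g\le4$. We first bound $g$ from below by the argument of [15].

Suppose $\lambda_{i+1}-\lambda_i\le s$. Take a unit eigenvector $u$ for $\lambda_i$ and an index $l$ with $|u_l|\ge n^{-1/2}$. Delete row and column $l$. Let $(\mu,v)$ be the $i$th eigenpair of the minor, chosen as a function of the minor with $\|v\|=1$, and let $x$ be the deleted column without its diagonal entry. The eigenvalue equation and interlacing give $|u_l||x\cdot v|\le|\mu-\lambda_i|\le s$. Theorem 2.1 and a union bound over $i,l$ yield
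$$\mathbb P(g\le s)\le Cn^2(\sqrt n\,s+\varrho).\tag{3.1}$$

We may assume $2^{-n}\le t\le1$. If $d(A_n,\mathbf 1)\le t$, there are a unit vector $u$ and a real $\lambda$ with $|\mathbf 1\cdot u|\le t$ and $\|(M-\lambda)u\|\le3\sqrt n\,t$. Suppose $g>0$, and let $v$ be a unit eigenvector for the eigenvalue nearest $\lambda$. The component of $u$ orthogonal to $v$ has norm at most $6\sqrt n\,t/g$. If this bound is at most $1/2$, then
$$|\mathbf 1\cdot v|\le2t+12nt/g.$$
Otherwise the same inequality holds because $|\mathbf 1\cdot v|\le\sqrt n$.

Conjugation by independent random signs preserves $g$ and replaces $\mathbf 1$ by $x$. Theorem 2.1 therefore gives
$$\mathbb P(d(A_n,\mathbf 1)\le t)\le Cn\varrho+\mathbb E\min(1,Cn^2t/g).$$
By (3.1), the expectation is at most
$$Cn^2\varrho+\int_0^1\min(1,Cn^{9/2}t/s)\,ds\le Cn^2\varrho+Cn^{11/2}t.\qquad\square$$

### 3.2. Multiple eigenvalues

**Lemma 3.1.** Uniformly for $1\le h\le n$, a sign matrix has an eigenvalue of multiplicity exactly $h$ with probability at most $2^{o(n)}\big(\varrho^{h-1}+(3/8+\varepsilon)^n\big)$.

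*Proof.* Let $\lambda$ have multiplicity $h\ge2$. A symmetric matrix has a nonsingular principal submatrix whose size equals its rank. So there is a set $R$ of $h$ indices such that $M-\lambda$ is nonsingular on $R^c\times R^c$, and the Schur complement on $R\times R$ vanishes.

For $i\in R$, let $v^{(i)}$ be the eigenvector for $\lambda$ that agrees with $e_i$ on $R$. It restricts to an eigenvector of the principal minor on $R^c\cup\{i\}$, and $\lambda$ is a simple eigenvalue of that minor.

Suppose $h>n^{2/3}$. Fix $R$ and expose all entries except the off-diagonal ones in $R\times R$. At most $n$ values of $\lambda$ remain possible, and each determines the hidden entries. The probability is thus at most $n2^n2^{-\binom h2}$.

Now let $h\le n^{2/3}$, so that there are $2^{o(n)}$ choices of $(R,i)$. If all the $v^{(i)}$ are pair vectors, then two pairs of columns agree up to sign in at least $n-4$ prescribed rows. This has probability $O(n^44^{-n})$. Otherwise some $v^{(i)}$ is not a pair vector. Up to scaling, it is one of at most $n$ vectors determined by the minor. It is also orthogonal to the $h-1$ rows indexed by $R\setminus\{i\}$, whose relevant entries are independent of the minor and of each other. Theorem 2.2, applied to the minor with $\varepsilon/2$, finishes the proof. $\square$

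### 3.3. Proof of Theorem 1.3

Let $\mathcal T$ be the event that two of the vertices $k,\dots,n$ are twins. By the Bonferroni inequalities, its unconditional probability equals the main term of the theorem up to $O(n^44^{-n})$. On $\mathcal T$ the pair is uncontrollable.

Let $M'$ be the principal minor of $M$ on $\{k,\dots,n\}$. Let $x_1,\dots,x_k$ be the restrictions to this set of $\mathbf 1$ and of the first $k-1$ columns of $M$. Then $(A_n,B_k)$ is uncontrollable exactly when some eigenvector of $M'$ is orthogonal to every $x_i$. Outside $\mathcal T$, this eigenvector is not a pair vector. After conjugation by random signs, which preserves pair vectors, the $x_i$ are independent uniform sign vectors, independent of $M'$.

Fix $M'$ satisfying the conclusion of Theorem 2.2 with $\varepsilon/2$. Let $E_0$ be an eigenspace of dimension $h$, and put $E_i:=E_{i-1}\cap x_i^\perp$. Suppose $E_k$ contains a nonzero vector that is not a pair vector. Then so does every $E_{i-1}$, and $E_i=E_{i-1}$ for at least $k-h+1$ indices $i$. Each such step has conditional probability at most $\varrho$. Hence the event has probability at most $2^k\varrho^{\max(k-h+1,0)}$.

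Sum over the eigenspaces and apply Lemma 3.1 to $M'$. The probability of being uncontrollable outside $\mathcal T$ is at most $2^{o(n)}\big(\varrho^k+(3/8+\varepsilon)^n\big)$. $\square$

## 4. Small ball probabilities via Gaussian weights

Let $y\in\mathbb R^m$ have independent coordinates equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Let $Y$ be the $m\times m$ matrix whose rows are independent copies of $y$. For a real $m\times j$ matrix $A$, set
$$\rho(A):=\mathbb E\,e^{-\pi\|A^{\mathrm T}y\|^2}=\int_{\mathbb R^j}e^{-\pi\|\theta\|^2}\phi(A\theta)\,d\theta,\qquad\phi(z):=\prod_i\cos^2(\pi z_i).\tag{4.1}$$
The two expressions give, respectively,
$$\rho(A)\le\rho(A_1)\ \text{ if }A_1A_1^{\mathrm T}\preceq AA^{\mathrm T},\qquad\rho(AW)\le\frac{\rho(A)}{\det W}\ \text{ if }0\prec W\preceq I.\tag{4.2}$$

We also need a slightly lazier vector. Put $\kappa:=2^{\varepsilon/2}-1$. Let $y'$ have independent symmetric coordinates in $\{0,\pm1\}$, each vanishing with probability $(1+\kappa)/2$. Define $\rho'$ as in (4.1) using $y'$, so that $\phi$ is replaced by $\phi'(z):=\prod_i(1-(1-\kappa)\sin^2\pi z_i)$. Since $1-u\le(1-(1-\kappa)u)(1-\kappa u)$ and $|\sin\pi t|\ge2\operatorname{dist}(t,\mathbb Z)$,
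$$\phi(z)\le e^{-4\operatorname{dist}(z,\mathbb Z^m)^2},\qquad\phi(z)\le\phi'(z)\,e^{-4\kappa\operatorname{dist}(z,\mathbb Z^m)^2}.\tag{4.3}$$

Finally, define
$$\Delta(A):=\det(I+A^{\mathrm T}A)^{1/2},\qquad s(A):=\Delta(A)\rho(A),\qquad s'(A):=\Delta(A)\rho'(A).$$
A set of $m\times j$ matrices is *large* if its Lebesgue measure is at least $\frac14(2\pi/m)^{jm/2}$. Large sets will take the place of nets.

**Lemma 4.1 (Perturbation).** There is an absolute constant $C_0$ with the following property. Let $1\le j\le m$. Fix $A\in\mathbb R^{m\times j}$, $a\in\mathbb R^j$, a matrix $Q$ with $m$ columns and $\|Q\|_{\rm HS}\le m$, and a random vector $\xi\in[-1,1]^m$. Put $f(A):=\mathbb E\exp(-\pi\|A^{\mathrm T}\xi-a\|^2)$. Then the matrices $A'$ satisfying
$$\|A'-A\|\le C_0,\quad\|Q(A'-A)\|_{\rm HS}^2\le C_0jm,\quad\rho(A')\le C_0^j\rho(A),\quad f(A')\ge C_0^{-j}f(A)$$
form a large set. For each of them, $C^{-1}(I+A^{\mathrm T}A)\preceq I+A'^{\mathrm T}A'\preceq C(I+A^{\mathrm T}A)$ with $C$ absolute.

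*Proof.* Let $A'=A+G$, where $G$ has independent $N(0,1/m)$ entries. The density of $G$ is at most $(m/2\pi)^{jm/2}$, so it suffices to satisfy the four conditions with probability at least $1/4$.

We have $\mathbb E\|G\|\le2$ and $\mathbb E\|QG\|_{\rm HS}^2\le jm$. Since $\|y\|^2\le m$, Gaussian integration and (4.2) give $\mathbb E\rho(A+G)\le\rho(A/3)\le3^j\rho(A)$.

Let $\mu$ be the law of $\xi$ reweighted by $\exp(-\pi\|A^{\mathrm T}\xi-a\|^2)/f(A)$. By Jensen's inequality,
$$\log\frac{f(A+G)}{f(A)}\ge-2\pi\,\mathbb E_\mu\big[(A^{\mathrm T}\xi-a)\cdot G^{\mathrm T}\xi\big]-\pi\,\mathbb E_\mu\|G^{\mathrm T}\xi\|^2.$$
The first term is linear in $G$, so it is nonnegative with probability at least $1/2$. The mean of $\mathbb E_\mu\|G^{\mathrm T}\xi\|^2$ is at most $j$. Four applications of Markov's inequality, each with failure probability $1/20$, prove the claim. The last assertion follows from $\|A'-A\|\le C_0$. $\square$

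For a positive definite $j\times j$ matrix $\Sigma$, let $\mathbb P_\Sigma$ be the law of an $m\times j$ matrix with independent $N(0,\Sigma)$ rows. Call $A$ *$\Sigma$-typical* if $\frac m2\Sigma\preceq I+A^{\mathrm T}A\preceq2m\Sigma$.

**Lemma 4.2 (First moment).** Let $K\ge1$, $1\le j\le m/100$ and $0\le r\le\min(Kj,m)$. Let $Y'$ consist of $m-r$ fixed rows of $Y$. Let $\mathcal R$ be a Borel set of $m\times j$ matrices on which $\Delta\le K^m$ and $s\le K^j$. Then the set $\{A\in\mathcal R:\|Y'A\|_{\rm HS}^2\le Kjm\}$ is large with probability at most
$$C(K)^{jm}\sup_\Sigma\mathbb P_\Sigma(A\in\mathcal R,\ A\text{ is }\Sigma\text{-typical}).$$

*Proof.* By Markov's inequality, the probability is at most
$$4(m/2\pi)^{jm/2}e^{\pi Kjm}\int_{\mathcal R}\rho(A)^{m-r}dA\le C^{jm}m^{jm/2}\int_{\mathcal R}\Delta(A)^{-(m+j)}dA.$$
Here we wrote $\rho^{m-r}=s^{m-r}\Delta^{r+j}\Delta^{-(m+j)}$. Next,
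$$\Delta(A)^{-(m+j)}=\int_{\mathbb R^{j\times(m+j)}}e^{-\pi\|B\|_{\rm HS}^2-\pi\|AB\|_{\rm HS}^2}\,dB.$$
Put $\Sigma:=(2\pi BB^{\mathrm T})^{-1}$. Under the normalized integrand, $B=(2\pi(I+A^{\mathrm T}A))^{-1/2}B_0$ with $B_0$ standard Gaussian. With probability at least $1/2$ we have $\frac m2I\preceq B_0B_0^{\mathrm T}\preceq2mI$, and then $A$ is $\Sigma$-typical. So we may impose typicality at the cost of a factor two.

Now integrate over $A$ first. The result is at most twice the supremum in the statement, multiplied by
$$\int e^{-\pi\|B\|_{\rm HS}^2}\det(BB^{\mathrm T})^{-m/2}dB=\prod_{i=1}^j\frac{\pi^{m/2}\,\Gamma(i/2)}{\Gamma((m+i)/2)}\le(C/m)^{jm/2}.$$
The equality holds because $\det(B_0B_0^{\mathrm T})$ is a product of independent variables $\chi^2_{m+i}$, $1\le i\le j$. $\square$

**Lemma 4.3 (Gaussian coefficients).** There is $c_1=c_1(\varepsilon)>0$ such that the following holds with $k:=\lceil c_1m\rceil$. If $D:=\det(m\Sigma)^{1/2}\le K^j2^{(1-\varepsilon)m}$, then
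$$\mathbb E_\Sigma\,(D\rho'(A))^k\le C(\varepsilon,K)^{jk}.$$

*Proof.* We first choose $\eta,c_1>0$ so that every subspace $H$ of dimension at most $c_1m$ satisfies
$$\mathbb P(\operatorname{dist}(y',H)\le\eta\sqrt m)\le2^{-(1-\varepsilon)m}.\tag{4.4}$$
The relevant points of $\{0,\pm1\}^m$ are covered by $(3/\eta)^{c_1m}$ balls of radius $2\eta\sqrt m$. Two such points in one ball differ in at most $16\eta^2m$ coordinates. Taking $\eta$ and then $c_1$ small leaves at most $2^{\varepsilon m/2}$ points. Each has probability at most $2^{-(1-\varepsilon/2)m}$, which proves (4.4).

Let $Q$ have $k$ independent rows distributed as $y'$, and let $d_i$ be the distance from its $i$th row to the span of the earlier rows. If $\nu_1,\dots,\nu_j$ are the eigenvalues of $\Sigma$, then
$$\mathbb E_\Sigma\rho'(A)^k=\mathbb E\prod_{l=1}^j\det(I+2\pi\nu_lQQ^{\mathrm T})^{-1/2}\le\mathbb E\prod_{i=1}^k\prod_{l=1}^j(1+2\pi\nu_ld_i^2)^{-1/2}.$$
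The inequality is the base-times-height formula for the rows of $(I\ \ \sqrt{2\pi\nu_l}\,Q)$. By (4.4), the $i$th factor has conditional mean at most $\eta^{-j}/D+2^{-(1-\varepsilon)m}\le C^j/D$. $\square$

## 5. Compressible vectors

A vector $v\in\mathbb R^n$ is *$\gamma$-incompressible* if $\|v-w\|\ge\gamma\|v\|$ for every $w$ with at most $\gamma n$ nonzero coordinates. Otherwise it is *$\gamma$-compressible*. A subspace is $\gamma$-incompressible if all its vectors are. We always take $0<\gamma\le1/4$. The special treatment of pair vectors below parallels [10].

**Lemma 5.1.** For $\varepsilon,\beta>0$ there is $\gamma$ such that the following bounds hold for a sign matrix $M$.

1. For a fixed subspace $Z$ with $\dim Z\le2$, the probability that $\mathcal B$ holds and some $Z$-eigenvector is $\gamma$-compressible is at most $(1/2+\varepsilon)^n$.
2. The probability that $\mathcal B$ holds and some $\gamma$-compressible unit eigenvector has distance at least $2\beta$ from all unit pair vectors is at most $(3/8+\varepsilon)^n$.

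*Proof.* Let $w$ be a unit vector with $|w_1|\ge|w_2|\ge\cdots$, and let $\eta$ be small in terms of $\beta$. Then $\mathcal L(x\cdot w,\eta)\le1/2$. If $|w_1|>\eta$, this follows by conditioning on the other signs. Otherwise it follows from the Berry–Esseen theorem.

If $w$ has distance at least $\beta$ from all unit pair vectors, then $\mathbb P(|x\cdot w|\le\eta)\le3/8$. To see this, put $\sigma^2:=\sum_{i\ge3}w_i^2$.

- If $|w_3|>\eta$, apply Sperner's theorem to the first three signs.
- If $|w_3|\le\eta$ and $\sigma\ge\beta/10$, Berry–Esseen gives the bound $C\eta/\beta$.
- If $\sigma<\beta/10$, then $\beta^2\le(|w_1|-|w_2|)^2+2\sigma^2$ gives $|w_1|-|w_2|\ge\beta/2$. Apply Chebyshev's inequality to $\sum_{i\ge3}x_iw_i$.

Now let $v$ be as in either part, and put $z:=(M-\lambda)v$. Approximate $v$ within $3\gamma$ by a unit vector $w$ with at most $\gamma n$ nonzero coordinates, taken from a net of size $(C/\gamma^2)^{\gamma n}$. Approximate $z$ within $\gamma\sqrt n$ by one of $O_\gamma(1)$ points $z'\in Z$. In part 2, take $z'=0$ and $3\gamma\le\beta$.

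Then $\|(M-\lambda)w-z'\|\le C\gamma\sqrt n$. So $|(Mw)_i-z'_i|\le\eta$ for all but $C\gamma^2n/\eta^2$ of the indices $i$ outside the support of $w$. These events are independent, with probabilities at most $1/2$ in part 1 and $3/8$ in part 2. The nets and the omitted indices cost a factor $e^{\omega n}$, where $\omega\to0$ as $\gamma\to0$. $\square$

**Lemma 5.2 (Compressible frames).** For $\varepsilon>0$ there is $\gamma$ such that the following holds for $1\le k\le m$. With probability at least $1-2^{-(1-\varepsilon)km}$, no $m\times k$ frame $U$ with $\gamma$-compressible columns satisfies $\|YU\|_{\rm HS}^2\le\gamma km$.

*Proof.* We first find $N=N(\varepsilon)$ such that every $m\times l$ frame $U$ satisfies
$$\rho(NU)\le2^{-(1-\varepsilon/4)l}.\tag{5.1}$$
Write the nonzero rows of $U$ as $\sqrt{b_i}\,u_i^{\mathrm T}$ with $\|u_i\|=1$. Then $b_i\le1$, $\sum b_i=l$ and $\sum b_iu_iu_i^{\mathrm T}=I$. Under these conditions, the geometric Brascamp–Lieb inequality [1] states that $\int\prod f_i(u_i\cdot\theta)^{b_i}d\theta\le\prod(\int f_i)^{b_i}$ for nonnegative $f_i$. Take
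$$f_i(t):=e^{-\pi t^2}\big|\cos(\pi N\sqrt{b_i}\,t)\big|^{2/b_i},$$
so that the left side is $\rho(NU)$. Bounding the cosine factor by $\cos^2$ gives $\int f_i\le\frac12+\frac12e^{-\pi N^2b_i}$. Integrating period by period with (4.3) gives $\int f_i\le C(1+N\sqrt{b_i})/N$. Use the first bound when $b_i\ge1/N$ and the second otherwise. This proves (5.1) for large $N$.

Next we use random rounding, as in [13, 22]. Take $\eta$ small in terms of $N,\varepsilon$, and then $\gamma\le\eta^2$ small. Given a frame $U$ violating the conclusion, round its entries independently and without bias to adjacent points of $(\eta/\sqrt m)\mathbb Z$. The result $\widetilde U$ satisfies
$$\|\widetilde U-U\|_{\rm HS}\le\eta\sqrt k,\qquad\mathbb E\|Y(\widetilde U-U)\|_{\rm HS}^2\le\eta^2km.$$
Outside its largest $\lfloor\gamma m\rfloor$ coordinates, each column of $U$ has $\ell^1$ norm at most $\gamma\sqrt m$. So the expected number of nonzero entries of $\widetilde U$ is at most $2\gamma km/\eta$.

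Hence some outcome has $\|Y\widetilde U\|_{\rm HS}\le3\eta\sqrt{km}$ and at most $8\gamma km/\eta$ nonzero entries. In grid units, the absolute values of its entries sum to at most $2km/\eta$. For small $\gamma$, there are at most $2^{\varepsilon km/2}$ such grid matrices.

Each candidate $\widetilde U$ is within $\eta\sqrt k$ of a frame, so it has at least $(1-4\eta^2)k$ singular values that are at least $1/2$. By (4.2) and (5.1),
$$\mathbb P\big(\|Y\widetilde U\|_{\rm HS}\le3\eta\sqrt{km}\big)\le e^{36\pi N^2\eta^2km}\rho(2N\widetilde U)^m\le2^{-(1-\varepsilon/2)km}.$$
A union bound completes the proof. $\square$

## 6. Additive structure of approximate kernels

**Proposition 6.1.** Given $\varepsilon,\gamma$ and $K\ge1$, there are $L,c>0$ with the following property. Let $1\le j\le cm$ and $0\le r\le Kj$, and let $Y'$ consist of $m-r$ fixed rows of $Y$. With probability at least $1-2e^{-Kjm}$, the next statement holds simultaneously for all $N$ and $V$.

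Suppose $1\le N\le2^{(1-\varepsilon)m/j}$, and $V$ is a $\gamma$-incompressible subspace with $\dim V\ge2j-1$ on which $\|Y'v\|\le K\sqrt m\,\|v\|/N$. Then some $m\times j$ frame $U$ with columns in $V$ satisfies $\rho(NU)\le(L/N)^j$.

*Proof.* We will choose $L$ large, $\delta$ small, and finally $c$ small. Constants $C$ depend only on $\varepsilon,\gamma,K$. Put $\tau:=\delta\sqrt m$ and
$$\mathcal P:=\{z\in\mathbb R^m:\|z\|\ge\gamma\sqrt m,\ \operatorname{dist}(z,\mathbb Z^m)\le\tau\}.$$
Call $A\in\mathbb R^{m\times j}$ *free* if its range is $\gamma$-incompressible, $\Delta(A)\le2^j2^{(1-\varepsilon)m}$, and $A\theta\notin\mathcal P$ whenever $\|\theta\|\le\tau/2$.

*Step 1: a deterministic estimate.* Let $A$ be free, and cover the domain of (4.1) by three regions.

If $\|A\theta\|<\gamma\sqrt m$, a nearest integer point to $A\theta$ has at most $4\gamma^2m\le\gamma m$ nonzero coordinates. So $\operatorname{dist}(A\theta,\mathbb Z^m)\ge\gamma\|A\theta\|$, and by (4.3) this region contributes at most $\gamma^{-j}/\Delta(A)$.

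The region where $\operatorname{dist}(A\theta,\mathbb Z^m)>\tau$ contributes at most $e^{-4\kappa\tau^2}\rho'(A)$. The region $\|\theta\|>\tau/2$ contributes at most $e^{-\pi\tau^2/8}2^{j/2}\rho(\sqrt2A)$, and $\rho(\sqrt2A)\le\rho'(A)$. Therefore
$$s(A)\le\gamma^{-j}+2^{j+1}e^{-\kappa\delta^2m/4}s'(A).$$
For $c$ small in terms of $L,\delta,\varepsilon$, it follows that
$$A\text{ free and }s'(A)\le L^j\quad\Longrightarrow\quad s(A)\le2\gamma^{-j}.\tag{6.1}$$

*Step 2: free matrices.* Let $\mathcal E_1$ be the event that some free $A$ has $\|Y'A\|_{\rm HS}^2\le K^2jm$ and $s'(A)\ge L^j$. Shrinking $A$ by a scalar preserves freeness, and $s'(0)=1$. By continuity we may assume $s'(A)=L^j$.

By (6.1) and Lemma 4.1 with $\xi=y'$, $a=0$ and $Q=Y'$, a large set of matrices $A'$ satisfies $\|Y'A'\|_{\rm HS}^2\le Cjm$ and
$$\Delta(A')\le C^j2^{(1-\varepsilon)m},\qquad s(A')\le C^j,\qquad s'(A')\ge(L/C)^j.$$
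Let $\mathcal R$ be defined by the three displayed conditions. If $A'$ is $\Sigma$-typical, then $\Delta(A')$ and $\det(m\Sigma)^{1/2}$ agree within a factor $2^{j/2}$. Lemmas 4.2 and 4.3 and Markov's inequality give, for large $L$,
$$\mathbb P(\mathcal E_1)\le C^{jm}(C/L)^{c_1jm}\le e^{-Kjm}.$$

*Step 3: near-integer matrices.* Let $\mathcal E_2$ be the event that there are matrices $A,\Theta$ with the following properties:

- $A$ is free, $s(A)\le2\gamma^{-j}$, and $A^{\mathrm T}A\succeq\frac{\gamma^2}{2\delta^2}I$;
- $\Theta$ is upper triangular with unit diagonal, and its columns have squared norm at most $5/4$;
- the columns of $\tau A\Theta$ lie in $\mathcal P$, and $\|Y'A\Theta\|_{\rm HS}^2\le2K^2jm$.

The arithmetic–geometric mean inequality gives $\det(I+\Theta\Theta^{\mathrm T})\le(9/4)^j$. Since both $I$ and $\Theta\Theta^{\mathrm T}$ are dominated by $I+\Theta\Theta^{\mathrm T}$, we get $\Delta(A\Theta)\le(3/2)^j\Delta(A)$.

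The matrix $W:=(I+(\Theta\Theta^{\mathrm T})^{-1})^{-1/2}$ satisfies $W\preceq I$, $W^2\preceq\Theta\Theta^{\mathrm T}$ and $\det W\ge(2/3)^j$. By (4.2), $\rho(A\Theta)\le\rho(AW)\le(3/2)^j\rho(A)$. Thus $s(A\Theta)\le C^j$.

Apply Lemma 4.1 to $A\Theta$. We obtain a large set of matrices $A'$ with $\|Y'A'\|_{\rm HS}^2\le Cjm$. They lie in the set $\mathcal R$ defined by $\Delta(A')\le C^m$, $s(A')\le C^j$ and
$$\operatorname{dist}_{\rm HS}(\tau A',\mathbb Z^{m\times j})\le C\delta\sqrt{jm},\qquad\sum_{b\in\mathbb Z^j}e^{-\delta^2b^{\mathrm T}(I+A'^{\mathrm T}A')b}\le C^j.$$
For the last bound, note that $\delta^2(I+A'^{\mathrm T}A')\succeq C^{-1}\Theta^{\mathrm T}\Theta$. Because $\Theta$ is triangular with unit diagonal, summing successively over $b_1,\dots,b_j$ costs a factor $C$ each time.

Suppose $\mathcal R$ contains a $\Sigma$-typical matrix. By Poisson summation, the density of $N(0,\tau^2\Sigma)$ modulo $\mathbb Z^j$ is at most $\sum_be^{-2\pi^2\tau^2b^{\mathrm T}\Sigma b}\le C^j$. A ball of radius $C\delta\sqrt{jm}$ in $\mathbb R^{jm}$ has volume at most $(C\delta)^{jm}$. Hence $\mathbb P_\Sigma(\mathcal R)\le(C\delta)^{jm}$, and Lemma 4.2 gives $\mathbb P(\mathcal E_2)\le e^{-Kjm}$ for small $\delta$.

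*Step 4: a greedy selection.* Assume neither event occurs, and let $N,V$ be as in the statement. We select points $p_1,p_2,\dots\in\mathcal P\cap V$. Given $p_1,\dots,p_l$, let $F_l$ be their span, let $u_1,\dots,u_l$ be their orthonormal Gram–Schmidt basis, and put $h_i:=p_i\cdot u_i>0$. Call $z\in\mathcal P\cap V$ *$l$-admissible* if
$$\sum_{i\le l}(z\cdot u_i)^2/h_i^2\le1/4.$$
Stop if $l=j$, or if no $l$-admissible point is within distance $N\tau$ of $F_l$. Otherwise let $p_{l+1}$ be an $l$-admissible point closest to $F_l$, which exists by compactness. Its distance from $F_l$ is $h_{l+1}$.

Clearly $h_1\ge\gamma\sqrt m$. If $h_k=\max_{i\le l}h_i$, then the $(k-1)$-admissibility of $p_{l+1}$ gives
$$h_k^2\le\operatorname{dist}(p_{l+1},F_{k-1})^2=\sum_{i=k}^l(p_{l+1}\cdot u_i)^2+h_{l+1}^2\le\tfrac14h_k^2+h_{l+1}^2.$$
So the procedure is well defined, and $\frac34\gamma^2m\le h_l^2\le N^2\tau^2$ for all $l$.

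Suppose it reaches $l=j$. Let $A$ have columns $h_lu_l/\tau$, which have norm at most $N$. If $A\theta\in\mathcal P$ with $\|\theta\|\le\tau/2$, then $A\theta$ is $(j-1)$-admissible and within $h_j/2$ of $F_{j-1}$. This contradicts the choice of $p_j$, so $A$ is free. As $\mathcal E_1$ fails, (6.1) gives $s(A)\le2\gamma^{-j}$. Setting $\Theta_{il}:=p_l\cdot u_i/h_i$, we have $\tau A\Theta=(p_1\ \cdots\ p_j)$ and $\|p_l\|^2\le\frac54N^2\tau^2$. Thus $\mathcal E_2$ occurs, a contradiction.

The procedure therefore stops at some $l<j$. Choose an $m\times j$ frame $U$ in $V\cap F_l^\perp$. Every point of $\mathcal P$ in this space is $l$-admissible, so its norm exceeds $N\tau$. Hence $NU$ is free. As $\mathcal E_1$ fails,
$$\rho(NU)\le\rho'(NU)\le L^j/\Delta(NU)\le(L/N)^j.\qquad\square$$

## 7. Small singular values

Let $\sigma_1\le\dots\le\sigma_m$ be the singular values of $Y$. For $N\ge1$, put
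$$\Pi:=\prod_{i=1}^m\min(N,\sqrt m/\sigma_i).$$

**Proposition 7.1.** If $1\le a\le3$ and $N^a\le2^{(1-\varepsilon)m}$, then $\mathbb E\,\Pi^a\le C(\varepsilon)^m$.

The proof needs the rate $2^{-rm}$ for corank $r$, for all large $r$. For related corank estimates see [8, 9, 18]. We prove the two auxiliary bounds that we use.

### 7.1. Up to a small proportion of the singular values

**Lemma 7.2.** There are $r_0,c,C$, depending on $\varepsilon$, such that for $r_0\le r\le cm$ and $0\le t\le1$,
$$\mathbb P(\sigma_r\le t/m^2)\le C^m\big(t^{cr^2}+2^{-(1-\varepsilon)rm}\big).$$

*Proof.* Put $\varepsilon_1:=\varepsilon/4$, $K:=4/\varepsilon_1$, $r_0:=\lceil K\rceil$ and $j:=\lfloor\varepsilon_1r/2\rfloor$. Then $r\le Kj$. Let $\gamma$ be given by Lemma 5.2 for $\varepsilon_1$.

Suppose $\sigma_r\le t/m^2$. Let the columns of $W$ be left singular vectors for $\sigma_1,\dots,\sigma_r$, and choose a set $R$ of $r$ row indices maximizing $|\det W_R|$. By Cramer's rule, the entries of $WW_R^{-1}$ have absolute value at most one. Hence every row of $Y$ indexed by $R$ is within $t/m$ of the span of the rows outside $R$. Let $Y'$ consist of the latter rows.

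Select orthonormal $\gamma$-compressible vectors in $\ker Y'$ for as long as possible. If we obtain $\lceil(1-\varepsilon_1)r\rceil$ of them, they form a frame $U$ with $\|YU\|_{\rm HS}^2\le r/m^2$. By Lemma 5.2, this has probability at most $2^{-(1-\varepsilon)rm}$. Otherwise $\ker Y'$ contains a $\gamma$-incompressible subspace of dimension at least $2j$.

For this second case, fix $R$ and apply Proposition 6.1 with $\varepsilon_1$ and $N:=\min(m/t,2^{(1-\varepsilon_1)m/j})$. Outside an event of probability $2e^{-rm}$ determined by $Y'$, we find a frame $U$ in $\ker Y'$ with $\rho(NU)\le(L/N)^j$. Given $Y'$, each row indexed by $R$ is then within $t/m$ of the row space of $Y'$ with probability at most
$$e^\pi(L/N)^j\le t^j+2^{-(1-\varepsilon)m},$$
provided $c$ is small. These $r$ rows are independent. Sum over the at most $2^m$ sets $R$. $\square$

### 7.2. Linear corank

We use two results from additive combinatorics. Let $\Lambda$ be a nonempty finite subset of a vector space over $\mathbb F_p$, and let $Q\ge2$.

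- *Balog–Szemerédi–Gowers* [21, Section 2.5]. If $a-b=c-d$ has at least $|\Lambda|^3/Q$ solutions in $\Lambda$, then some $\Lambda'\subseteq\Lambda$ has $|\Lambda'|\ge Q^{-C}|\Lambda|$ and $|\Lambda'+\Lambda'|\le Q^C|\Lambda'|$.
- *Gowers–Green–Manners–Tao* [7, Theorem 1.1]. If $|\Lambda+\Lambda|\le Q|\Lambda|$, then $\Lambda$ is covered by $Q^{C_p}$ cosets of a subspace of size at most $|\Lambda|$, where $C_p$ depends only on $p$.

**Lemma 7.3.** Fix a prime $p$ and $\beta,\delta\in(0,1)$, and let $m$ be large. Let $\mu$ be a probability measure on an affine space $W$ over $\mathbb F_p$ with $|W|\le2^m$. Suppose at least $2^{\beta m}$ Fourier coefficients of $\mu$ have modulus at least $\beta$. Then some affine subspace $W'\subseteq W$ satisfies $|W'|\le2^{-\beta m/2}|W|$ and $\mu(W')\ge2^{-\delta m}$.

*Proof.* Translate $W$ to be linear, which does not change the moduli. Put $\eta_0:=\beta$, $\eta_{i+1}:=\eta_i^2/2$ and $\Lambda_i:=\{\chi:|\widehat\mu(\chi)|\ge\eta_i\}$. For a large fixed $T$, some $i<T$ has $|\Lambda_{i+1}|\le2^{m/T}|\Lambda_i|$. Write $\Lambda=\Lambda_i$.

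Aligning phases and applying Cauchy–Schwarz gives
$$\eta_i^2|\Lambda|^2\le\sum_{\chi,\chi'\in\Lambda}|\widehat\mu(\chi-\chi')|.$$
So at least $\eta_{i+1}|\Lambda|^2$ pairs have their difference in $\Lambda_{i+1}$. By Cauchy–Schwarz again, $\Lambda$ has at least $|\Lambda|^3/Q$ additive quadruples, where $Q:=2^{2m/T}$.

The two quoted theorems give a subspace $H$ with $|H|\le|\Lambda|$ and a coset $\chi_0+H$ containing at least $Q^{-C_p}|\Lambda|$ elements of $\Lambda$. Parseval's identity yields
$$\eta_i^2Q^{-C_p}\le\frac1{|H|}\sum_{h\in H}|\widehat\mu(\chi_0+h)|^2\le\sum_{W'}\mu(W')^2\le\max_{W'}\mu(W'),$$
where $W'$ runs over the cosets of $H^\perp$. These have size $|W|/|H|$, and $|H|\ge Q^{-C_p}2^{\beta m}$. Take $T$ large. $\square$

**Lemma 7.4.** For fixed $c,\varepsilon>0$, large $m$, and $r\ge cm$, we have $\mathbb P(\operatorname{corank}Y\ge r)\le2^{-(1-\varepsilon)rm}$.

*Proof.* Fix a small $\beta>0$ and an odd prime $p\ge2^{1/\beta}$. Let $j:=\lfloor m/\log_2p\rfloor$ and $G:=\mathbb F_p^j$, so that $2^m/p\le|G|\le2^m$. For $v\in G^m$ and an affine subspace $W\subseteq G$, set
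$$\Phi_W(v):=\sum_{\theta\in W}\prod_{k=1}^m\cos^2(\pi\,\theta\cdot v_k/p).$$
Fourier inversion gives $\mathbb P(\sum_ky_kv_k=0)=\Phi_G(v)/|G|$. The equation $Yv=0$ has at least $|G|^{\operatorname{corank}Y}$ solutions in $G^m$. Therefore, with $v$ uniform,
$$\mathbb E\,|G|^{\operatorname{corank}Y}\le\mathbb E_v\Phi_G(v)^m.\tag{7.1}$$

For each $W$, start with the indicator function $f$ of $W$. For $k=1,\dots,m$, do the following.

1. While $f\neq0$ and its normalization on $W$ satisfies the hypothesis of Lemma 7.3, choose by a fixed rule a subspace $W'$ as in that lemma, with $\delta=\beta^2$. Set $f$ to zero on $W'$.
2. Multiply $f(\theta)$ by $\cos^2(\pi\,\theta\cdot v_k/p)$.

Let $\Phi_W^*(v)$ be the final total mass. The mass never increases, starts at no more than $2^m$, and is at least $c_p^m$ whenever it is nonzero, for some $c_p>0$. Each deletion multiplies it by at most $1-2^{-\delta m}$. So there are at most $2^{2\delta m}-1$ deletions.

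We have $\Phi_W\le\Phi_W^*+\sum\Phi_{W'}$, where the sum is over the deleted subspaces. Each of these is smaller than $W$ by a factor at least $2^{\beta m/2}$. Iterating the inequality at most $2/\beta+1$ times gives
$$\Phi_G(v)\le2^{6\beta m}\max_W\Phi_W^*(v).\tag{7.2}$$

Just before the $k$th multiplication, $f$ depends only on $v_1,\dots,v_{k-1}$. If $f\ne0$ and $\mu$ is its normalization, the mass is multiplied by $\frac12(1+\operatorname{Re}\widehat\mu(v_k))$. Moreover, $|\widehat\mu(v_k)|\ge\beta$ with conditional probability at most $2^{\beta m}/|W|$. The conditional $m$th moment of the multiplier is therefore at most
$$\Big(\frac{1+\beta}2\Big)^m+\frac{2^{\beta m}}{|W|}\le\frac{2^{3\beta m}}{|W|}.$$
The initial mass is $|W|$, so $\mathbb E(\Phi_W^*)^m\le2^{3\beta m^2}$.

There are at most $|G|^{j+1}\le2^{2\beta m^2}$ affine subspaces. By (7.1) and (7.2),
$$\mathbb P(\operatorname{corank}Y\ge r)\le2^{11\beta m^2}(p2^{-m})^r.$$
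Take $\beta$ small in terms of $c\varepsilon$. $\square$

### 7.3. Proof of Proposition 7.1

Apply Lemmas 7.2 and 7.4 with $\varepsilon/2$. For $u>0$, put $r(u):=r_0+\lceil u/((1-\varepsilon/2)m)\rceil$. We claim that, outside an event of probability $C^m2^{-u}$,
$$\log_2\Pi\le r(u)\log_2N+Cm+\varepsilon u/12.\tag{7.3}$$
This implies $a\log_2\Pi\le(1-\varepsilon/4)u+Cm$, and integrating the tail proves the proposition.

Suppose $u\ge m^{3/2}$. Lemma 7.2 with $t=0$ and Lemma 7.4 give $\operatorname{corank}Y<r(u)$ with the required probability. The nonzero singular values of an integer matrix have product at least one. So $\Pi\le N^{r(u)}m^{m/2}$, which gives (7.3).

Now suppose $u<m^{3/2}$, and put $\ell:=\lceil m/\log m\rceil$. By Lemma 7.2, with the required probability,
$$\sigma_r>m^{-2}2^{-u/(cr^2)}\qquad\text{for all }r(u)\le r\le2\ell.$$
Since $\sum_{r\ge r(u)}u/r^2\le2m$, the first $2\ell$ singular values contribute at most $r(u)\log_2N+Cm$ to $\log_2\Pi$.

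To handle the others, let $d_i$ be the distance from row $i$ of $Y$ to the span of the earlier rows. The Hanson–Wright inequality [20] gives $\mathbb P(\|Py\|^2\le d/4)\le2e^{-cd}$ for an orthogonal projection $P$ of rank $d$. So, for $i\le m-\ell$, the bound $d_i\ge\frac12\sqrt{m-i+1}$ fails with conditional probability at most $2e^{-c\ell}$. More than $\ell$ failures occur with probability at most $2^m(2e^{-c\ell})^\ell\le2^{-u}$.

Otherwise some $m-2\ell$ rows span a parallelepiped of volume at least $2^{-m}\sqrt{(m-2\ell)!}$. The product of the largest $m-2\ell$ singular values is at least this volume. They therefore contribute at most $C^m$ to $\Pi$, and (7.3) follows. $\square$

## 8. Proof of Theorems 2.1 and 2.2

**Proposition 8.1.** Given $\varepsilon,\gamma$, there is $C$ such that the following holds for a sign matrix $M$ and a fixed subspace $Z$ with $\dim Z\le2$. The probability that $\mathcal B$ holds and some $\gamma$-incompressible $Z$-eigenvector violates (2.1) is at most $e^{-n}$.

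*Proof.* Define $\rho_*(w):=\sup_a\mathbb E\exp(-\pi(x\cdot w/2-a)^2)$. Since $\mathcal L(x\cdot v,1/N)\le e^{\pi/4}\rho_*(Nv)$, it suffices to show that $\rho_*(Nv)\le L/N$ for every power of two $N\le2^{(1/4-\varepsilon)n}$. Fix such an $N$. We may assume $N\ge L$. We will choose $K$ large and then $L$ large. Constants $C$ in this proof depend on neither.

*Step 1: reduction to an integral.* Suppose $\mathcal B$ holds and $v$ is a $\gamma$-incompressible $Z$-eigenvector with $\rho_*(Nv)>L/N$. Approximate $\lambda$ and $z:=(M-\lambda)v$ within $1/N$ by $\lambda'$ and $z'$. This requires at most $(CN\sqrt n)^3\le C^n$ choices.

Apply Lemma 4.1 to $Nv$, in dimension $n$ and with $\xi=x/2$. For large $L$, it gives a large set of vectors $w$ that satisfy $\|(M-\lambda')w-Nz'\|\le C\sqrt n$ and belong to
$$\mathcal W:=\{w:\ N/2\le\|w\|\le2N,\ \ w\text{ is }\tfrac\gamma2\text{-incompressible},\ \ \rho_*(w)\ge L/(C_0N)\}.$$
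By Fourier inversion,
$$\mathbb E\,e^{-\frac\pi4\|(M-\lambda')w-Nz'\|^2}\le F(w):=\int_{\mathbb R^n}e^{-\pi\|\theta\|^2}\prod_{i<l}|\cos\pi(\theta_iw_l+\theta_lw_i)|\,d\theta.$$
Markov's inequality bounds the probability in question by
$$C^nn^{n/2}\int_{\mathcal W}F(w)\,dw.\tag{8.1}$$

*Step 2: averaging over cuts.* Let $m:=\lfloor(n-1)/2\rfloor$, and let $\mathcal C$ be the set of ordered pairs $(I,J)$ of disjoint $m$-subsets of $\{1,\dots,n\}$. A given edge joins $I$ to $J$ for a fraction $2m^2/(n(n-1))\le1/2$ of these pairs. Hölder's inequality therefore gives
$$F(w)\le\prod_{(I,J)\in\mathcal C}\Psi_{I,J}(w)^{1/|\mathcal C|},\tag{8.2}$$
where
$$\Psi_{I,J}(w):=\int e^{-\pi\|\theta\|^2}\prod_{i\in I,\,l\in J}\cos^2\pi(\theta_iw_l+\theta_lw_i)\,d\theta=\mathbb E\,e^{-\pi\|Yw_J\|^2-\pi\|Y^{\mathrm T}w_I\|^2}.$$

Every $w\in\mathcal W$ has more than $\gamma n/2$ coordinates of size at least $\gamma\|w\|/(2\sqrt n)$. For all but a fraction $o(1)$ of the cuts, each of $I,J$ contains at least $\gamma n/6$ of them. For these cuts, $w_I$ and $w_J$ are $\gamma'$-incompressible and have norm at least $\gamma'N$, for some $\gamma'=\gamma'(\gamma)>0$. Also, by Cauchy–Schwarz,
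$$\rho_*(w)\le\int_{\mathbb R}e^{-\pi\theta^2}\prod_i|\cos\pi\theta w_i|\,d\theta\le\sqrt{\rho(w_I)\rho(w_J)}.$$
By the symmetry between $I$ and $J$, for at least a third of the cuts $w_J$ belongs to
$$\mathcal S:=\{u\in\mathbb R^m:\ \gamma'N\le\|u\|\le2N,\ \ u\text{ is }\gamma'\text{-incompressible},\ \ \rho(u)\ge L/(C_0N)\}.$$
Multiply the corresponding $\Psi_{I,J}$ in (8.2) by $e^T$, where $T\ge0$, and apply the arithmetic–geometric mean inequality. For $w\in\mathcal W$, we obtain
$$F(w)\le\frac{e^{-T/3}}{|\mathcal C|}\sum_{(I,J)\in\mathcal C}\big(1+e^T\mathbf 1_{\{w_J\in\mathcal S\}}\big)\Psi_{I,J}(w).\tag{8.3}$$

*Step 3: integration.* For each realization of $Y$,
$$\int_{\|u\|\le2N}e^{-\frac\pi2\|Yu\|^2}du\le e^{4\pi m}\prod_i\big(m/N^2+\sigma_i^2/2\big)^{-1/2}\le C^mm^{-m/2}\,\Pi,$$
and the same bound holds for $Y^{\mathrm T}$. The at most two coordinates outside $I\cup J$ contribute a factor $(4N)^2\le C^n$. Put $a:=2+4\varepsilon$. Then $N^a\le2^{(1-\varepsilon)m}$, so Proposition 7.1 gives
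$$\int_{\mathcal W}\Psi_{I,J}\le C^nm^{-m}\,\mathbb E\Pi^2\le C^nm^{-m}.\tag{8.4}$$

Apply Proposition 6.1 with $\varepsilon,\gamma',K$, $j=1$ and $r=0$. Let $L_K$ be its constant and $\mathcal E$ its exceptional event, and take $L>C_0\max(L_K,1)/\gamma'$. Outside $\mathcal E$, every $u\in\mathcal S$ has $\|Yu\|>K\sqrt m$. Indeed, the proposition applied to the line through $u$, at scale $\|u\|$, would otherwise give $\rho(u)\le L_K/(\gamma'N)$. Consequently
$$\int_{\mathcal W}\mathbf 1_{\{w_J\in\mathcal S\}}\Psi_{I,J}\le C^nm^{-m}\big(e^{-Km}\,\mathbb E\Pi^2+\mathbb E[\Pi^2\mathbf 1_{\mathcal E}]\big)\le C^nm^{-m}e^{-\varepsilon Km}.\tag{8.5}$$
The last step uses Hölder's inequality, with $\mathbb E\Pi^a\le C^m$, $\mathbb P(\mathcal E)\le2e^{-Km}$ and $1-2/a\ge\varepsilon$.

Take $T:=\varepsilon Km$. Since $n^{n/2}m^{-m}\le C^n$, estimates (8.3)–(8.5) bound (8.1) by $C^ne^{-\varepsilon Km/3}$. Choose $K$ so that this is at most $e^{-2n}$, and sum over the at most $n$ values of $N$. $\square$

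*Proof of Theorem 2.1.* Combine Lemma 5.1(1), applied with $\varepsilon/2$, Proposition 8.1, and $\mathbb P(\mathcal B^c)\le e^{-n}$. $\square$

*Proof of Theorem 2.2.* Let $\beta$ be a small absolute constant. Apply Lemma 5.1(2) with $\varepsilon/2$ and Proposition 8.1 with $Z=\{0\}$. Since $e^{-1}<3/8$, it remains to treat, on $\mathcal B$, unit eigenvectors $v$ within $2\beta$ of a unit pair vector $u$.

Fix $u$, with support $\{i,j\}$. If such a $v$ exists, with eigenvalue $\lambda$, then $\|(M-\lambda)u\|\le4K_0\beta\sqrt n$. So $(Mu)_l=0$ for all but $8K_0^2\beta^2n$ of the indices $l\notin\{i,j\}$. This event depends only on columns $i,j$, and it has probability at most $0.6^n$ when $\beta$ is small.

Condition on these two columns. Let $Z$ be the span of their restrictions to the other indices, and let $M'$ be the principal minor on those indices. The conclusion of Theorem 2.1 for $(M',Z)$ fails with conditional probability at most $0.6^{n-2}$. After a union bound over $u$, the total exceptional probability is $O(n^2\,0.36^n)=o((3/8)^n)$.

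Outside this exceptional event, let $v'$ be the restriction of $v$ to the other indices. If $v'=0$, the eigenvalue equation in any such row gives $|v_i|=|v_j|$, so $v$ is a pair vector. Otherwise $v'/\|v'\|$ is a $Z$-eigenvector of $M'$. Conditioning on $x_i,x_j$ and using (2.1) gives $\mathcal L(x\cdot v,0)\le C2^{-(1/4-\varepsilon)n}$. $\square$

## 9. Conclusion

The proportion of uncontrollable graphs on $n$ labelled vertices lies between $2^{-n+o(n)}$ and $2^{-n/4+o(n)}$. With three additional vertex inputs the lower rate is exact, and with four or more, twins account for almost all failures.

We expect twins to dominate for the single input $\mathbf 1$ as well, but this is not proved here. The exponent $1/4$ is the limit of the comparison (8.2). The matrix $Y$ vanishes with probability about $2^{-n^2/4}$, and this exceeds $N^{-n}$ once $N$ passes $2^{n/4}$, so a better single-input exponent needs a different comparison.
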